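\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\allowdisplaybreaks

\title{Bandits with Anytime Knapsacks and Finite Storage:\\ Near-Optimal Regret against the Best Dynamic Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with anytime knapsacks (BwAK) with $K$ arms and $d$ resources. Each resource arrives at rate $c$, may never be overdrawn, and can be stored up to a capacity $S\in[1,\infty]$. Regret is measured against the best dynamic policy that knows all distributions. For finite $S$, the usual linear relaxation can exceed this benchmark by $\Omega(T)$ in $T$ rounds, and the means of the arms no longer determine how to play. If costs are multiples of $1/m$, the benchmark solves a control problem with up to $(mS)^d$ states and about $K(m+1)^d$ unknown parameters. We propose DIAK (Dyadic Increments for Anytime Knapsacks), which is feasible in every round and has regret $O\big(d\sqrt{KT/c}\,\log^5(2mT)\big)$ for every capacity, with no gap, nondegeneracy or mixing assumption. We also prove a lower bound of $\Omega(\sqrt{KT/c})$ for every capacity. Up to a factor $d$ and logarithms, the minimax regret therefore does not depend on the capacity and equals that of classical bandits with knapsacks. The upper bound extends to arbitrary real-valued costs if the capacity of the benchmark is reduced by $T^{-3}$.
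\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent learns the quality of its actions only by taking them. In \emph{bandits with knapsacks} (BwK) \citep{bks}, actions also consume resources from a budget fixed at the start. Elumar, Tekin and Ya\u gan \citep{ety} formulated \emph{bandits with anytime knapsacks} (BwAK), where the budget arrives gradually and spending may never run ahead of it.

They point out that the ideal benchmark is the best policy that knows the distributions and respects the anytime constraint. Since that policy is hard to describe, they use a linear program (LP) instead. They also leave multiple resources open, and their model lets unused budget accumulate without limit. In this paper we compete with the best dynamic policy itself, for any number of resources and any limit on accumulation.

\subsection{Limitations of the State-of-the-Art}

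The theory of stochastic BwK rests on the LP being within $\widetilde O(\sqrt T)$ of the best policy. It is then enough to learn means. A storage limit removes this property. A cheap outcome is wasted when the store is full, while an expensive one forces idle rounds when the store is low. The right arm depends on the current levels and on the joint law of the costs, and following the LP can cause linear regret (\S\ref{sec:naive}).

General reinforcement learning methods do compete with the best policy. Their bounds grow polynomially with the number of states or of possible outcomes. Both numbers are exponential in $d$, and the first also grows with the capacity.

\subsection{On the Importance of Storage Limits}

Two of the applications that motivate BwAK in \citep{ety} are a factory selling from inventory and a satellite running on a battery. Both have finite storage, which may be only a small multiple of what one order or task consumes. Rate limits enforced by token buckets have the same form. In these systems the variability of an arm's cost affects the long-run reward. We ask whether this makes learning substantially more expensive than in BwK, and show that it does not.

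\subsection{Contributions}

\begin{enumerate}
\item \textbf{DIAK Algorithm:} DIAK never overdraws a resource and has regret $\widetilde O(d\sqrt{KT/c})$ against the best dynamic policy (Theorem~\ref{thm:main}). The capacity does not appear in the bound, even in a lower-order term. The horizon need not be known.
\item \textbf{Lower Bound:} At every capacity, every algorithm has worst-case regret $\Omega(\sqrt{KT/c})$ (Theorem~\ref{thm:lower}). For fixed $d$, this settles the dependence on $K$, $T$, $c$ and $S$ up to logarithms.
\item \textbf{Technical Novelty:} One sample of an arm gives information about all states, but a value function fitted to these samples depends on all of them. We limit the speed of value iteration, so that its increments over dyadic intervals can be estimated from disjoint batches. Some of these estimates may be poor. We show that along the executed path their errors add up to a small fraction of the regret being bounded, plus terms of the target order.
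\end{enumerate}

The model and related work are in \S\ref{sec:problem}, the algorithm is in \S\ref{sec:alg}, and the guarantees are in \S\ref{sec:analysis}. Open questions are in \S\ref{sec:concl}. The Appendix proves the lemmas and the lower bound.

\section{Problem Statement}\label{sec:problem}

A pull of arm $a\in[K]$ returns a reward and a cost vector $(r,\rho)\in[0,1]\times[0,1]^d$, drawn from an unknown law $P_a$ independently of the past. The $d+1$ coordinates may depend on one another arbitrarily. Their means are $\mu_a$ and $\bar\rho_a$. The null arm $\bot$ returns $(0,0)$, and playing it is called a \emph{skip}. Only the outcome of the chosen arm is observed. Inequalities and minima of vectors are coordinatewise, and $Q\phi$ denotes the expectation of a function $\phi$ under a law $Q$.

Each resource arrives at a known rate $c\in(0,1]$ into a store of known capacity $S\in[1,\infty]$. The vector $x_t$ of levels available in round $t$ follows
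\[
x_1=c\one,\qquad x_{t+1}=f(x_t,\rho_t),\qquad f(x,\rho):=\min\{x-\rho+c\one,\ S\one\}.
\]
The anytime constraint is $\rho_t\le x_t$ for all $t$. It is enforced by restricting play to the \emph{admissible} actions
\[
\cA(x)=[K]\cup\{\bot\}\ \text{ if }x\ge\one,\qquad \cA(x)=\{\bot\}\ \text{ otherwise}.
\]
A learner that is feasible almost surely on every instance must obey this rule, because any arm may have cost $\one$ with small probability. For $d=1$ and $S=\infty$ we recover the model and the global skipping rule of \citep{ety}.

Except in Corollary~\ref{cor:real}, the costs, $c$, and $S$ (if finite) are multiples of $1/m$ for a known integer $m$. Our regret bounds depend on $m$ only through $\log m$.

Let $\OPT_T(S)$ be the largest expected reward in $T$ rounds of an admissible policy that knows $P_1,\dots,P_K$ and $T$. The regret is
\[
R_T=\OPT_T(S)-\E\sum_{t=1}^T r_t .
\]

\textbf{Linear Relaxation.} Let $r^*$ be the maximum of $\sum_a\pi_a\mu_a$ over distributions $\pi$ on $[K]\cup\{\bot\}$ with $\sum_a\pi_a\bar\rho_a\le c\one$. For finite $S$, let $g(S)$ be the optimal long-run reward per round, and put $g(\infty)=r^*$. We will see that $\OPT_T(S)\le Tg(S)\le Tr^*$. Our upper bound holds against $Tg(S)$.

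\subsection{Related Works}

\textbf{Bandits with knapsacks:} With a total budget $cT$, the minimax regret is $\widetilde\Theta(\sqrt{KT/c})$ \citep{bks,ad}. Logarithmic bounds under gap or nondegeneracy conditions appear in \citep{fj,lsy,ss}, and in \citep{by} for contextual problems with soft constraints. These analyses go through the LP.

\textbf{Anytime and replenishable knapsacks:} The closest models are those of \citep{ety} and of Kumar and Kleinberg \citep{kk}. Both have unlimited storage, and both papers prove instance-dependent logarithmic regret against the LP. Replenishment is also studied in \citep{bccf,csm}. For $S=\infty$, an $\widetilde O(\sqrt T)$ rate follows from algorithms for soft constraints \citep{bccf2} by skipping some initial rounds, as discussed in \citep{ety}. That approach needs room to store the reserve.

\textbf{Energy harvesting:} Lyapunov methods come within $O(1/S)$ of the optimal utility per round without knowing the distributions \citep{hn}. At a fixed capacity, such a guarantee allows linear regret.

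\textbf{Reinforcement learning:} Bounds for average-reward Markov decision processes \citep{joa,bz} apply here, with up to $(mS)^d$ states and bias span at most $S/c$. For known dynamics driven by unknown noise, the episodic bounds of \citep{wssw} replace the number of states by a quantity that can be as large as the number of noise values. State-independent bounds are known for certain birth--death processes \citep{agr}. To our knowledge, no earlier $\sqrt T$ bound against $\OPT_T(S)$ at finite capacity is polynomial in $d$. Table~\ref{tab:prior} gives a comparison.

\textbf{Techniques:} Estimating differences of value functions is the idea of variance-reduced value iteration \citep{swwyy}, and truncated steps are used in \citep{jksw}. Dyadic decompositions of a changing quantity appear in private counting \citep{dnpr} and robust streaming \citep{wz}. Summing variances along a trajectory goes back to \citep{amk}. Our union bound over histories of doubled sample counts follows \citep{zcld}.

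\begin{table}[t]
\centering\small
\caption{Comparison with earlier guarantees. Lower-order terms are omitted in the last row.}\label{tab:prior}
\begin{tabular}{llll}
\toprule
Work & Model & Benchmark & Regret\\
\midrule
\textbf{This work} & any $S$, any $d$ & best policy & $\widetilde O(d\sqrt{KT/c})$ and $\Omega(\sqrt{KT/c})$\\
\citep{bks} & total budget $cT$ & LP & $\widetilde\Theta(\sqrt{KT/c})$\\
\citep{ety} & $S=\infty$, $d=1$, cost gaps & LP & $O(K\log T)$, instance-dependent\\
\citep{kk} & $S=\infty$, nondegenerate & LP & $O(\log T)$, instance-dependent\\
\citep{bz}, applied here & finite $S$ & best policy & $\widetilde O\big(\sqrt{S(mS)^dKT/c}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithms for BwAK with Storage Limits}\label{sec:alg}

\subsection{The Naive Approach}\label{sec:naive}

One could follow the LP and skip when forced to. Take $d=1$, $c=1/2$ and an integer $S$. Arm 1 has reward $1$ and costs $0$ or $1$ with equal probability. Arm 2 has reward $1-1/(8S)$ and always costs $1/2$. The LP selects arm 1. The level then performs a reflected random walk on $\{\frac12,1,\dots,S\}$, whose stationary probability of a forced skip is $1/(4S-1)$. Arm 2 needs no skip after the first round. Following the LP thus loses more than $1/(8S)$ per round in the long run.

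One could instead run value iteration on the empirical laws. The resulting value function depends on the data, and controlling it through total variation distance costs a factor $(m+1)^{d/2}$ in the regret. Using fresh data in each iteration avoids the dependence, but the number of iterations is polynomial in $T$, so each iteration gets too few samples.

\subsection{The DIAK Algorithm}\label{sec:diak}

Set
\[
\ell=\lceil\log_2(2mT)\rceil,\quad \Lambda=\frac1{\ell^{5}}\sqrt{\frac{T}{cK}},\quad \kappa=\frac{1}{2^{13}\ell^2},\quad J=1+\Big\lfloor\log_2\frac{c\Lambda^2}{d}\Big\rfloor,\quad S_0=\min\{S,\ c\lfloor\Lambda/32\rfloor\}.
\]
If $\Lambda<128d/c$, the claimed regret bound is trivial and DIAK always skips. From now on $\Lambda\ge128d/c$. This implies $K\le cT$, $1\le J\le\ell$ and $1\le S_0\le T$.

DIAK behaves as if the capacity were $S_0$. The levels it tracks never exceed the true ones, so its actions are admissible. In the description and analysis of DIAK, $f$ refers to capacity $S_0$, and $\cX$ is the set of points of $[c,S_0]^d$ whose coordinates are multiples of $1/m$. Thus $|\cX|\le(mT)^d$. Ties are broken deterministically.

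\paragraph{Passes and increments.} The planner makes passes $j=1,\dots,J$. Pass $j$ has a target reward rate $\theta$, a length $H=2^{j-1}$ and a speed limit $v=\Lambda/H$. It computes functions $V_0\ge V_1\ge\dots\ge V_H$ on $\cX$ with $V_k-V_{k+1}\le v$. We suppress $j$ in this notation.

For $1\le k<H$, let $\langle k\rangle$ be the largest power of two dividing $k$, and put $\langle0\rangle=H$. Define
\[
\Delta_0=V_0,\qquad \Delta_k=V_k-V_{k-\langle k\rangle},\qquad \lambda_k=v\langle k\rangle,\qquad C(k)=\{2^i\lfloor k/2^i\rfloor:0\le i<j\}.
\]
Then $V_k=\sum_{q\in C(k)}\Delta_q$ and $|C(k)|\le\ell$. For $x\ge\one$, the associated \emph{test} is
\[
\psi_{k,x}(r,\rho)=r\,\one\{k=0\}+\Delta_k(f(x,\rho))-\Delta_k(x).
\]

\paragraph{Data.} Pulls number $2^i,\dots,2^{i+1}-1$ of an arm form its $i$th \emph{block}. The planner uses only the last complete block of arm $a$, whose size we call $n_a$. It assigns to each label $(j,k)$ a separate \emph{batch} of $\lfloor n_a\langle k\rangle/(2\ell^2H)\rfloor$ samples, at fixed positions in the block. Since $\sum_{k<H}\langle k\rangle\le\ell H$, at least half of the block is left over. This \emph{reference batch} has empirical law $\widehat Q_a$.

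Let $\widehat\psi_k(x,a)$ be the average of $\psi_{k,x}+4\kappa\psi_{k,x}^2/\lambda_k$ over batch $(j,k)$ of arm $a$, or zero if that batch is empty. Each arm also has a multiplier $z_a$ and a tolerance $e_a$. We set
\begin{equation}\label{eq:index}
e_a=\frac{88\,\ell^2\Lambda z_a}{\kappa n_a},\qquad
\widehat A_k(x,a)=\sum_{q\in C(k)}\widehat\psi_q(x,a)+(4j+1)\ell e_a .
\end{equation}
For the null arm, $e_\bot=0$ and $\widehat A_k(x,\bot)=V_k(f(x,0))-V_k(x)$.

\begin{algorithm}[t]
\caption{The planner}\label{alg:plan}
\begin{algorithmic}[1]
\STATE \textbf{Input:} one block and one multiplier for each arm
\STATE $V_0\gets0$; $\theta\gets1$
\FOR{$j=1,\dots,J$}
\STATE $H\gets2^{j-1}$; $v\gets\Lambda/H$
\FOR{$k=0,\dots,H-1$}
\STATE Compute $\widehat\psi_k$ from the batches labeled $(j,k)$, and $\widehat A_k$ from \eqref{eq:index}
\STATE $u_k(x)\gets\operatorname{proj}_{[0,v]}\big(\theta-\max_{a\in\cA(x)}\widehat A_k(x,a)\big)$ for all $x$; \ $V_{k+1}\gets V_k-u_k$
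\ENDFOR
\IF{$j<J$}
\STATE $\delta\gets\min_x(V_0(x)-V_H(x))/H$; \ $\bar V\gets\frac1H\sum_{k<H}V_k$
\STATE $\theta\gets\theta-\delta$; \ $V_0(x)\gets\min_{y\in\cX:\,y\ge x}\bar V(y)$ for all $x$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Checking a plan.} A \emph{plan} consists of everything computed by Algorithm~\ref{alg:plan}. Arm $a$ is \emph{$(Q_a,\varepsilon_a)$-accurate} in a plan if, in every pass and for all $k<H$ and $x\ge\one$,
\begin{equation}\label{eq:acc}
-\varepsilon_a\ \le\ \widehat\psi_k(x,a)-Q_a\psi_{k,x}\ \le\ \varepsilon_a+16\kappa\,Q_a\psi_{k,x}^2/\lambda_k .
\end{equation}
Here $\varepsilon_a\ge0$, and we put $\varepsilon_\bot=0$. The plan is $(Q,\varepsilon)$-accurate if all arms are. DIAK \emph{accepts} a plan if it is $(\widehat Q,e)$-accurate, which can be checked from the data.

\paragraph{Executing a plan.} A \emph{run} of a pass goes through $k=H-1,H-2,\dots,0$. Let $x$ be the current level. If $u_k(x)=v$, the step is a \emph{wait}: nothing is played and no round elapses. Otherwise the step is a \emph{move}, which takes one round and plays a maximizer of $\widehat A_k(x,\cdot)$ over $\cA(x)$. Waits pass over the iterations in which the speed limit was binding. Algorithm~\ref{alg:diak} is the full procedure.

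\begin{algorithm}[t]
\caption{DIAK: Dyadic Increments for Anytime Knapsacks}\label{alg:diak}
\begin{algorithmic}[1]
\STATE Pull each arm once, skipping when required; set $z_a\gets5d\ell$ for all $a$
\FOR{each epoch, until round $T$}
\STATE Compute a plan from the last complete blocks
\WHILE{some arm is not $(\widehat Q_a,e_a)$-accurate}
\STATE Double $z_a$ for the first such arm and recompute the plan
\ENDWHILE
\STATE Execute runs of pass $J$ one after another, stopping as soon as some arm completes a new block
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of DIAK}\label{sec:analysis}

The analysis has two parts. Lemmas~\ref{lem:cert}--\ref{lem:level} describe an accurate plan and make no assumption on how its data were generated. Lemmas~\ref{lem:conc} and~\ref{lem:opt} control the randomness of the data. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Capacity-Independent Regret Bound}

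\begin{definition}[Regular functions]
A function $V$ of the levels is \emph{regular} if it is nondecreasing and $V(f(x,0))\le V(x)+1$ for all $x$.
\end{definition}

\begin{definition}[Advantages]
For laws $Q=(Q_a)$ with mean rewards $\mu_a^Q$, and for $a\in\cA(x)$, let
\[
A^Q_V(x,a)=\mu^Q_a+Q_aV(f(x,\cdot))-V(x).
\]
The law $Q_\bot$ is always the point mass at $(0,0)$. We write $A_k^Q$ when $V=V_k$.
\end{definition}

In a $(Q,\varepsilon)$-accurate plan, put $b_a=\ell\varepsilon_a+(4j+1)\ell e_a$ in pass $j$. Summing \eqref{eq:acc} over $C(k)$ gives
\begin{equation}\label{eq:sandwich}
(4j+1)\ell e_a-\ell\varepsilon_a\ \le\ \widehat A_k(x,a)-A_k^Q(x,a)\ \le\ b_a+16\kappa\sum_{q\in C(k)}Q_a\psi_{q,x}^2/\lambda_q .
\end{equation}
For $a=\bot$ the middle expression is zero.

\begin{lemma}[Structure of storage]\label{lem:struct}
Consider a finite capacity $S$.
\begin{enumerate}
\item[(i)] If $V$ is regular, then $\max V-\min V\le S/c$. Every admissible transition satisfies
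\[
-\|\rho\|_\infty/c\le r+V(f(x,\rho))-V(x)\le2 .
\]
Over $N$ consecutive rounds, the squares of these quantities sum to at most $(d/c)(5N+S/c)$.
\item[(ii)] For any laws $Q_a$ and numbers $\nu_a\ge0$ with $\nu_\bot=0$, there are a number $\gamma$ and a nondecreasing $h$ with
\[
\gamma+h(x)=\max_{a\in\cA(x)}\{\nu_a+Q_ah(f(x,\cdot))\}\quad\text{for all }x.
\]
The \emph{gain} $\gamma$ is the optimal long-run average of the rewards $\nu$. It is nondecreasing and continuous in $\nu$. If $\gamma\le1$, then $h$ is regular.
\item[(iii)] We have $\OPT_T(S)\le Tg(S)\le Tr^*$, and this also holds for $S=\infty$. If $S\ge2$, then $g(S)\ge r^*-4d/S$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:struct}. At capacity $S_0$, a regular function varies by at most $\Lambda/32$.

\begin{lemma}[Upper certificates]\label{lem:cert}
For any input, every pass has $\theta\in[0,1]$, a regular $V_0$, and $|\psi_{k,x}|\le\lambda_k$. If the plan is $(Q,\varepsilon)$-accurate, then in every pass
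\[
A^Q_k(x,a)\le\theta+\ell\varepsilon_a\qquad(0\le k\le H,\ x\in\cX,\ a\in\cA(x)).
\]
\end{lemma}
See Appendix~\ref{app:cert}.

The next lemma is the central step. All the $V_k$ of a pass certify the same rate $\theta$. Along a path that earns nearly $\theta$ per round, the difference of two of them is therefore nearly a martingale. An increment $\Delta_q$ is also confined to an interval of length $\lambda_q$, so its quadratic variation is small. This removes the last term of \eqref{eq:sandwich}.

\begin{lemma}[Loss of a run]\label{lem:run}
Fix a $(Q,\varepsilon)$-accurate plan. Start a run of pass $j$ at $y_0\in\cX$, with fresh outcomes drawn from $Q$, and end it at any stopping time. If $W$ is the number of waits, then
\[
\E\sum_{\rm moves}(\theta-\mu^Q_{a})\le V_0(y_0)-V_H(y_0)-v\,\E W+\frac{3\Lambda}{32}+\Big(1+\frac1{64\ell}\Big)\E\sum_{\rm moves}b_a ,
\]
where $a$ is the action of the move.
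\end{lemma}
See Appendix~\ref{app:run}.

Put $\beta_a=4\ell e_a$. Let $\gamma_j$ be the smaller of $1$ and the gain at capacity $S_0$ for the laws $\widehat Q$ and the rewards $\mu^{\widehat Q}_a+j\beta_a$.

\begin{lemma}[Target rates]\label{lem:level}
In every pass $j$ of an accepted plan,
\[
\gamma_1\le\theta\le\gamma_j+v/4\qquad\text{and}\qquad V_0-V_H\le\Lambda/2 .
\]
In particular, every complete run contains a move.
\end{lemma}
See Appendix~\ref{app:level}.

The blocks and multipliers in use are chosen adaptively. Protecting each arm separately against this adaptivity would cost a factor $\sqrt K$ in the regret, so we bound the deviations of all arms together.

\begin{lemma}[Joint concentration]\label{lem:conc}
Each multiplier is doubled at most $\ell$ times. There are random variables $D_a\ge0$ with $\E\sum_{a=1}^KD_a=O(dK\ell^2)$ such that, in every plan computed by DIAK, arm $a$ is accurate for both $P_a$ and $\widehat Q_a$ with tolerance
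\[
\frac{88\,\ell^2\Lambda\max\{1,D_a\}}{\kappa n_a}.
\]
Consequently $z_a\le5d\ell+2D_a$ at all times.
\end{lemma}
See Appendix~\ref{app:conc}.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-1/T$, every plan computed by DIAK has $\gamma_1\ge g(S_0)-5d/(c\Lambda)$.
\end{lemma}
See Appendix~\ref{app:opt}.

\begin{theorem}[Regret of DIAK]\label{thm:main}
There is an absolute constant $C$ with the following property. For all $K,d,m,T,c$, every capacity $S\in[1,\infty]$ and all laws $P_1,\dots,P_K$, DIAK plays only admissible actions, and for every $\tau\le T$,
\[
\tau g(S)-\E\sum_{t=1}^\tau r_t\le C\,d\sqrt{\frac{KT}{c}}\,\log^5(2mT).
\]
In particular, $R_T$ satisfies the same bound.
\end{theorem}

\begin{proof}
Admissibility was noted in \S\ref{sec:diak}. Since
\[
\frac{dT}{c\Lambda}=d\ell^5\sqrt{KT/c},
\]
it suffices to prove a bound of $O(dT/(c\Lambda))$. This is immediate if $\Lambda<128d/c$. Otherwise, initialization takes at most $2K/c\le2\sqrt{KT/c}$ rounds. Sums over $t$ below range over the remaining rounds up to $\tau$. Let $a_t$ be the action and $\theta_t$ the target rate in use in round $t$.

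\emph{The targets.} If $S_0<S$, then $S_0\ge c\Lambda/64\ge2$. So Lemma~\ref{lem:struct}(iii) gives $g(S)\le g(S_0)+256d/(c\Lambda)$ in all cases. Lemmas~\ref{lem:level} and~\ref{lem:opt}, together with $\theta_t\ge0$, give
\begin{equation}\label{eq:target}
\E\sum_t(g(S)-\theta_t)\le\frac{261\,dT}{c\Lambda}+1 .
\end{equation}

\emph{The runs.} In each epoch, let $\varepsilon_a$ be the least tolerance for which arm $a$ is accurate for $P_a$ in the accepted plan. This number is determined when the epoch begins, and later outcomes are fresh. We may therefore apply Lemma~\ref{lem:run} with $Q=P$ to each run, conditionally on the history before it. By Lemma~\ref{lem:level},
\[
\E\sum_{\rm moves}(\theta-\mu_a)\le\E\Big[\Lambda-vW+2\sum_{\rm moves}b_a\Big].
\]
In a complete run, $\Lambda-vW$ is $v$ times the number of moves. In an interrupted run it is at most $\Lambda$. There are at most $K\ell$ epochs, each with at most one interrupted run, and pass $J$ has $v\le2d/(c\Lambda)$. Hence
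\begin{equation}\label{eq:runs}
\E\sum_t(\theta_t-\mu_{a_t})\le\frac{2dT}{c\Lambda}+K\ell\Lambda+2\,\E\sum_tb_{a_t},
\end{equation}
where $b_{a_t}$ is evaluated in the epoch containing $t$.

\emph{The tolerances.} Lemma~\ref{lem:conc} gives $b_a=O\big(\ell^6\Lambda(d\ell+D_a)/n_a\big)$. Arm $a$ is pulled at most $2n_a$ times while a given block is in use, and it uses at most $\ell$ blocks. Therefore
\[
\E\sum_tb_{a_t}=O\Big(\ell^7\Lambda\sum_{a=1}^K(d\ell+\E D_a)\Big)=O(dK\ell^9\Lambda).
\]
Finally, $K\ell^{10}\Lambda=T/(c\Lambda)$. Adding \eqref{eq:target} and \eqref{eq:runs} proves the first claim. The bound on $R_T$ follows from Lemma~\ref{lem:struct}(iii).
\end{proof}

\begin{remark}[Unknown horizon]
Restart DIAK with horizons $1,2,4,\dots$, resetting the tracked level to $c\one$ each time. The true level is always at least $c\one$. The theorem covers the unfinished last period, and the bounds sum geometrically, so only $C$ changes.
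\end{remark}

\begin{corollary}[Real-valued costs]\label{cor:real}
Let $c$, $S$ and the costs be arbitrary reals in their ranges, and put $\OPT_T(s)=0$ for $s<1$. For every $T\ge2$ there is an admissible algorithm with
\[
\OPT_T(S-T^{-3})-\E\sum_{t=1}^Tr_t=O\big(d\sqrt{KT/c}\,\log^5T\big).
\]
For fixed $c$ and fixed laws, and for Lebesgue-almost every $S$, the same bound holds for $R_T$ once $T$ is large enough.
\end{corollary}

\begin{proof}
We may assume $c\ge1/T$ and $S-T^{-3}\ge1$. Take $m=4T^4$. Round costs up, and $c$ and $S$ down, to multiples of $1/m$, and run DIAK on the rounded system. Its levels never exceed the true ones.

A policy for the rounded system can skip once and then imitate any policy for the true system with capacity $S-T^{-3}$. It generates unrounded costs from their conditional law. After the skip its levels are at least $2T/m$ above the imitated ones, and its capacity is larger by at least the same amount. Rounding reduces this margin by at most $2/m$ per round, so the imitation is admissible. The rounded optimum is thus at least $\OPT_T(S-T^{-3})-1$, and Theorem~\ref{thm:main} applies.

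The function $\OPT_T$ is nondecreasing with values in $[0,T]$. Hence $\int(\OPT_T(s)-\OPT_T(s-T^{-3}))\,ds\le T^{-2}$. Summing over $T$ shows that the integrand tends to zero for almost every $s$.
\end{proof}

\subsection{Minimax Lower Bound}

A small store also weakens the benchmark, so lower bounds for BwK do not apply directly. We use instances in which one arm is slightly cheaper than the others, as in \citep{bks}, and measure the cost of a wrong pull through the Bellman equation.

\begin{theorem}[Lower bound at every capacity]\label{thm:lower}
There are absolute constants $C_0,c_0>0$ such that the following holds. Let $K\ge2$, $d\ge1$, $c=1/m\le1/4$ and $T\ge C_0K/c$. Let $S\ge1$ be infinite or a multiple of $1/m$. Then every admissible algorithm has $R_T\ge c_0\sqrt{KT/c}$ on some instance with costs in $\{0,1\}^d$.
\end{theorem}
See Appendix~\ref{app:lower}.

\begin{remark}[Scope of the bounds]
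The two theorems leave a gap of a factor $d$ and logarithms. They are worst-case results and do not replace the instance-dependent bounds of \citep{ety,kk}. The running time of DIAK is polynomial in $T$, $K$, $d$ and $|\cX|$, and so is exponential in $d$. We have not optimized the constants and make no claim about practical performance.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

With limited storage, the best policy for BwAK depends on the full distributions, and the LP no longer approximates its value. We showed that it can still be learned at the minimax rate of classical BwK, up to a factor $d$ and logarithms, at every capacity. The right dependence on $d$ remains open. We also do not know whether the slack $T^{-3}$ in Corollary~\ref{cor:real} can be removed at every capacity, or whether the same regret can be obtained with polynomially many calls to a planner for known distributions.

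\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:struct}}\label{app:struct}

\begin{proof}
(i) From any level, $\lfloor S/c\rfloor$ skips fill every store. Each skip raises $V$ by at most one, so $V$ varies by at most $S/c$. Likewise, $\lfloor\|\rho\|_\infty/c\rfloor$ skips take $f(x,\rho)$ to a level at least $x$. This gives the lower bound on a transition. The upper bound follows from $f(x,\rho)\le f(x,0)$. Each square is therefore at most $4+\|\rho\|_1/c^2$. In $N$ rounds, at most $S+cN$ units of each resource are consumed, which gives the bound on the sum.

(ii) The dynamics and the admissible sets are monotone in $x$. So the optimal value $U_\alpha$ for discount factor $\alpha<1$ is nondecreasing. It satisfies
\[
U_\alpha(x)\ge\alpha U_\alpha(f(x,0))\ge U_\alpha(f(x,0))-\max_a\nu_a .
\]
As in (i), $U_\alpha-U_\alpha(c\one)$ is bounded uniformly in $\alpha$. So is $(1-\alpha)U_\alpha(c\one)$. The state space is finite, so along a sequence $\alpha\uparrow1$ these converge to a solution $h,\gamma$.

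Telescoping the equation shows that every policy earns at most $N\gamma+\E[h(x_1)-h(x_{N+1})]$ in $N$ rounds, with equality for a maximizing policy. Thus $\gamma$ is the optimal average, which is monotone and Lipschitz in $\nu$. The null arm gives $h(f(x,0))\le h(x)+\gamma$.

(iii) The initial level $c\one$ minimizes $h$, so $\OPT_T(S)\le Tg(S)$ for finite $S$. At any capacity, an admissible policy consumes at most $cT$ of each resource in $T$ rounds. Its expected action frequencies are then feasible for the LP. This gives $\OPT_T(S)\le Tr^*$, and hence $g(S)\le r^*$.

For the last claim, draw an action from an optimal LP solution when $x\ge\one$, and skip otherwise. The deficit $y=S\one-x$ evolves as $y'=(y+\rho-c\one)_+$. In a round of the first kind, $\E\rho\le c\one$ and $\E\|\rho-c\one\|_2^2\le2dc$, so $\E\|y'\|_2^2\le\|y\|_2^2+2dc$. In a forced skip, some $y_i$ exceeds $S-1\ge S/2\ge c$, so $\|y\|_2^2$ falls by at least $cS/2$. The long-run fraction of forced skips is therefore at most $4d/S$. Every other round earns $r^*\le1$ in expectation.
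\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

\begin{proof}
Fix an action $a$ for which \eqref{eq:sandwich} holds, and put $\widetilde A_V(x)=A^Q_V(x,a)-\ell\varepsilon_a$ wherever $a$ is admissible. We show by induction that $\widetilde A_{V_k}\le\theta$. This holds at the start, when $V_0=0$ and $\theta=1$.

Suppose it holds for $V_k$. Since $\widehat A_k(x,a)\ge\widetilde A_{V_k}(x)$,
\begin{equation}\label{eq:u}
0\le u_k(x)\le\theta-\widetilde A_{V_k}(x).
\end{equation}
Hence $\widetilde A_{V_{k+1}}(x)=\widetilde A_{V_k}(x)+u_k(x)-Q_au_k(f(x,\cdot))\le\theta$.

At the end of a pass, averaging \eqref{eq:u} over $k<H$ gives $\widetilde A_{\bar V}\le\theta-\delta$. Let $V'$ be the next initial function, and choose $y\ge x$ with $V'(x)=\bar V(y)$. If $a$ is admissible at $x$, then it is admissible at $y$, and $V'(f(x,\rho))\le\bar V(f(y,\rho))$. So $\widetilde A_{V'}(x)\le\widetilde A_{\bar V}(y)\le\theta-\delta$. This completes the induction.

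For $a=\bot$, \eqref{eq:sandwich} holds whatever the input. Thus $V_0(f(x,0))-V_0(x)\le\theta\le1$ in every pass, and the choice $x=S_0\one$ gives $\theta\ge0$. The function $V_0$ is nondecreasing by construction, so it is regular. Lemma~\ref{lem:struct}(i) then gives $|\psi_{0,x}|\le\max\{2,1/c\}\le\Lambda=\lambda_0$. For $k\ge1$, we have $-\lambda_k\le\Delta_k\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}

\begin{proof}
Number the steps $s=1,\dots,N$, where $N\le H$ is the stopping time. Step $s$ uses the index $k_s=H-s$ and takes the level from $y_{s-1}$ to $y_s$. These levels are equal in a wait. Write $a_s$ for the action of a move, and put
\[
Z=\E\sum_{\rm moves}(\theta-\mu^Q_{a_s}),\qquad b=\E\sum_{\rm moves}b_{a_s},\qquad
\Sigma=\E\sum_{\substack{{\rm moves}\\ a_s\ne\bot}}\ \sum_{q\in C(k_s)}\frac{Q_{a_s}\psi_{q,y_{s-1}}^2}{\lambda_q}.
\]

\paragraph{A first bound on the loss.}
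In a move $u_{k_s}(y_{s-1})<v$, so $\theta-\widehat A_{k_s}(y_{s-1},a_s)\le u_{k_s}(y_{s-1})$. Equivalently,
\[
\theta-\mu^Q_{a_s}\le\E[V_{k_s}(y_s)\mid\text{past}]-V_{k_s+1}(y_{s-1})+(\widehat A_{k_s}-A^Q_{k_s})(y_{s-1},a_s).
\]
In a wait, $0=V_{k_s}(y_s)-V_{k_s+1}(y_{s-1})-v$. Summing these relations and using \eqref{eq:sandwich} gives
\begin{equation}\label{eq:first}
Z\le Y+b+16\kappa\Sigma,\qquad Y:=V_0(y_0)-V_H(y_0)-v\,\E W+\Lambda/32 .
\end{equation}
Here we used $V_{H-N}(y_N)\le V_0(y_N)\le V_0(y_0)+\Lambda/32$. Note that $Y\le2\Lambda$.

\paragraph{Slack of earlier iterates.}
For an index $p$, let $G_s(p)=\theta+\ell\varepsilon_{a_s}-A_p^Q(y_{s-1},a_s)$ in a move, and $G_s(p)=0$ in a wait. By Lemma~\ref{lem:cert}, $G_s(p)\ge0$. Let $H\ge p_1\ge p_2\ge\dots\ge0$ be deterministic. By the speed limit,
\begin{align*}
\sum_{s\le N}\big(V_{p_s}(y_s)-V_{p_s}(y_{s-1})\big)
&=V_{p_N}(y_N)-V_{p_1}(y_0)-\sum_{s<N}(V_{p_{s+1}}-V_{p_s})(y_s)\\
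&\ge V_0(y_N)-p_Nv-V_0(y_0)-(p_1-p_N)v\ \ge\ -\tfrac{33}{32}\Lambda .
\end{align*}
Taking expectations and using $\ell\varepsilon_a\le b_a$, we obtain
\begin{equation}\label{eq:slack}
0\le\E\sum_{s\le N}G_s(p_s)\le Z+b+\tfrac{33}{32}\Lambda .
\end{equation}
In particular, $U:=Z+b+2\Lambda$ is nonnegative.

\paragraph{One dyadic scale.}
Fix $i\in\{0,\dots,j-2\}$, and set
\[
\lambda=2^iv,\qquad p_s=2^i\lfloor k_s/2^i\rfloor,\qquad p_s'=2^{i+1}\lfloor k_s/2^{i+1}\rfloor,\qquad F_s=V_{p_s}-V_{p_s'} .
\]
The set $C(k_s)$ has at most one element $q$ with $\langle q\rangle=2^i$. If there is one, then $F_s=\Delta_q$. Otherwise $F_s=0$. So this scale contributes at most $\E\sum_{s\le N}\xi_s^2/\lambda$ to $\Sigma$, where $\xi_s=F_s(y_s)-F_s(y_{s-1})$. Write
\[
\xi_s^2=\big(F_s(y_s)^2-F_s(y_{s-1})^2\big)-2F_s(y_{s-1})\,\xi_s .
\]
The steps form at most $\Lambda/\lambda$ consecutive groups on which $F_s$ is a fixed function with values in $[-\lambda,0]$. In each group, the first term telescopes to at most $\lambda^2$. For the second term,
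\[
\E[\xi_s\mid\text{past}]=G_s(p_s')-G_s(p_s)\le G_s(p_s'),\qquad 0\le-2F_s(y_{s-1})\le2\lambda .
\]
Its conditional expectation is thus at most $2\lambda G_s(p'_s)$. By \eqref{eq:slack},
\[
\E\sum_{s\le N}\xi_s^2/\lambda\le\Lambda+2\,\E\sum_{s\le N}G_s(p_s')\le2U .
\]

\paragraph{Closing the bound.}
We have $H\le c\Lambda^2/d$ and $d/c\le\Lambda$. By Lemma~\ref{lem:struct}(i), the index $q=0$ contributes at most $(d/c)(5H+\Lambda/32)/\Lambda\le6\Lambda$ to $\Sigma$. Hence $\Sigma\le6\Lambda+2\ell U$, and \eqref{eq:first} becomes
\begin{equation}\label{eq:self}
Z\le Y+b+\frac{\Lambda}{64}+\frac{U}{256\ell}.
\end{equation}
Adding $b+2\Lambda$ to both sides gives $U\le4\Lambda+2b+\Lambda/64+U/2$, so $U\le9\Lambda+4b$. Substituting this into \eqref{eq:self} yields $Z\le Y+\Lambda/16+(1+\frac1{64\ell})b$, which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

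\begin{proof}
We work with $Q=\widehat Q$ and $\varepsilon=e$, and argue by induction on $j$. The bounds on $\theta$ hold in the first pass, where $\theta=1$ and $v=\Lambda$. Suppose they hold in pass $j$.

\paragraph{The iterates do not fall too far.}
Without bonuses the gain is at most one. By continuity, there is $\sigma\in[0,j]$ such that the rewards $\mu^Q_a+\sigma\beta_a$ have gain exactly $\gamma_j$. Let $h$ be the corresponding regular solution, shifted so that $\min_x(V_0-h)(x)=0$. Then $V_0-h\le\Lambda/16$.

Put $\eta=(\theta-\gamma_j)_+\le v/4$. We claim that $V_k\ge h-k\eta$. Assume this for $k$, and let $a$ attain the maximum in the equation for $h$ at $x$. By \eqref{eq:sandwich}, $\widehat A_k(x,a)\ge A^Q_k(x,a)+j\beta_a$. Therefore
\[
V_{k+1}(x)\ge\min\big\{V_k(x),\ \mu_a^Q+j\beta_a+Q_aV_k(f(x,\cdot))-\theta\big\}\ge h(x)-(k+1)\eta .
\]
This proves the claim, and it follows that $V_0-V_H\le\Lambda/16+\Lambda/4\le\Lambda/2$. A complete run from $x$ with no move would have $V_0(x)-V_H(x)=\Lambda$, so none exists. At a point where $V_0=h$, the claim gives $\delta\le\eta$. Hence $\theta-\delta\ge\min\{\theta,\gamma_j\}\ge\gamma_1$.

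\paragraph{The target falls far enough.}
The next pass has speed limit $v/2$, so it remains to show $\theta-\delta\le\gamma_{j+1}+v/8$. This is clear if $\gamma_{j+1}=1$. Otherwise, consider a complete run under $Q$ from a minimizer of $V_0-V_H$. Let it have $M$ moves and $W=H-M$ waits. Here $b_a=(4j+2)\ell e_a$, so $(1+\frac1{64\ell})b_a\le(j+1)\beta_a$. Lemma~\ref{lem:run} gives
\[
\theta\,\E M+v\,\E W\le\delta H+\frac{3\Lambda}{32}+\E\sum_{\rm moves}\big(\mu^Q_a+(j+1)\beta_a\big).
\]
By Lemma~\ref{lem:struct}(ii), the last term is at most $\gamma_{j+1}\E M+\Lambda/32$. Since $v\ge\theta-\gamma_j\ge\theta-\gamma_{j+1}$, we conclude that $(\theta-\gamma_{j+1})H\le\delta H+\Lambda/8$. Dividing by $H$ completes the induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
By Lemma~\ref{lem:cert}, the middle expression of \eqref{eq:acc} has absolute value at most $3\Lambda$. The check for arm $a$ therefore cannot fail once $z_a\ge T$, so $z_a$ is doubled at most $\ell$ times.

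\paragraph{One test.}
Let $\widehat P$ be the empirical law of $n\ge1$ samples from $P_a$, and let $|\phi|\le1/2$. Define the four \emph{scores}
\[
n\big(\widehat Pw-P_aw-P_aw^2\big),\qquad w\in\{\pm\phi,\pm\phi^2\}.
\]
If $\phi$ is fixed before the samples are drawn, then the exponential of each score has expectation at most one. This follows from $e^u\le1+u+u^2$ for $|u|\le1$. If all four scores are at most $n\zeta$, then
\begin{equation}\label{eq:dev}
|\widehat P\phi-P_a\phi|\le P_a\phi^2+\zeta,\qquad |\widehat P\phi^2-P_a\phi^2|\le\tfrac12P_a\phi^2+\zeta .
\end{equation}
Suppose \eqref{eq:dev} also holds with a law $Q_a$ in place of $\widehat P$, and put $\sigma=P_a\phi^2$. Then
\[
|\widehat P\phi-Q_a\phi|\le2\sigma+2\zeta,\qquad \tfrac12\sigma-\zeta\le\widehat P\phi^2\le\tfrac32\sigma+\zeta,\qquad \sigma\le2Q_a\phi^2+2\zeta .
\]
Together these give
\begin{equation}\label{eq:dev2}
-6\zeta\le\widehat P(\phi+4\phi^2)-Q_a\phi\le16\,Q_a\phi^2+22\zeta .
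\end{equation}

Let $D_a$ be the maximum of zero and all scores of the functions $\phi=\kappa\psi_{k,x}/\lambda_k$ on arm $a$. The maximum ranges over all plans computed by DIAK and all $j,k,x$. It covers both batch $(j,k)$, if nonempty, and the reference batch.

A nonempty batch $(j,k)$ has at least $n_a\lambda_k/(4\ell^2\Lambda)$ samples, and the reference batch is at least as large. So \eqref{eq:dev2} holds for $Q_a\in\{P_a,\widehat Q_a\}$ with $\zeta=4\ell^2\Lambda D_a/(n_a\lambda_k)$. Multiplying by $\lambda_k/\kappa$ gives \eqref{eq:acc} with the stated tolerance. If the batch is empty, then $|Q_a\psi_{k,x}|\le\lambda_k<2\ell^2\Lambda/n_a$, and \eqref{eq:acc} holds again. A check for arm $a$ can therefore fail only when $z_a<D_a$, which gives the bound on $z_a$.

\paragraph{All arms together.}
Draw the sequence of outcomes of each arm in advance. The block and the label of a sample depend only on its position in this sequence. Between consecutive plans, one arm either advances to its next block or doubles its multiplier. The history of these changes is a word of length at most $2K\ell$ over $2K$ letters. There are at most $(2K+1)^{2K\ell}$ such words.

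Fix any word. It defines a sequence of plans as functions of the samples, whether or not DIAK follows that word. For each arm, also fix either no score or one score. A score is specified by a plan in the sequence, a triple $(j,k,x)$, one of the two batches, and one of the four functions. There are $\exp(O(d\ell))$ options per arm.

Reveal the batches of all blocks of all arms in lexicographic order of the label $(j,k)$, and reveal the reference batches last. In every plan of the fixed sequence, $\psi_{k,x}$ in pass $j$ depends only on batches with earlier labels. The selected scores use distinct batches, since they belong to distinct arms. By successive conditioning, the exponential of their sum has expectation at most one.

The quantity $\sum_aD_a$ is at most the largest of these sums, over all words and selections. Jensen's inequality now gives
\[
\E\sum_aD_a\le2K\ell\log(2K+1)+O(Kd\ell)=O(dK\ell^2).\qedhere
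\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

\begin{proof}
Let $h$ be a regular solution from Lemma~\ref{lem:struct}(ii) for the true laws and rewards at capacity $S_0$. Put $\psi_x=r+h(f(x,\rho))-h(x)$. The functions $\phi=\psi_x/(2\Lambda)$ do not depend on the data. The probability that one of their scores on some reference batch exceeds $5d\ell$ is at most $4K\ell|\cX|e^{-5d\ell}\le1/T$.

Outside this event, \eqref{eq:dev} holds for every reference batch with $\zeta=10d\ell/n_a$. Then $P_a\phi\le\widehat Q_a\phi+2\widehat Q_a\phi^2+3\zeta$, and hence
\[
P_a\psi_x\le\widehat Q_a\psi_x+\widehat Q_a\psi_x^2/\Lambda+\beta_a .
\]
This inequality is trivial for $a=\bot$. When $a$ attains the maximum in the equation for $h$ at $x$, its left side equals $g(S_0)$. Follow these actions for $N$ rounds under $\widehat Q$. Summing and using Lemma~\ref{lem:struct}(i) gives
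\[
Ng(S_0)\le\E\sum_{t\le N}\big(\mu_{a_t}^{\widehat Q}+\beta_{a_t}\big)+\frac{\Lambda}{32}+\frac{d}{c\Lambda}\Big(5N+\frac\Lambda{32}\Big).
\]
Divide by $N$ and let $N\to\infty$. Since $g(S_0)\le1$, the bound on $\gamma_1$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Only the first resource will be consumed, so we may take $d=1$. We may also take $S$ finite, since a capacity of $T+1$ causes no overflow in $T$ rounds. Put $p=2c$ and $\epsilon=\frac1{20}\sqrt{K/(cT)}\le1$. All arms have reward one. In instance $a\in[K]$, arm $a$ has Bernoulli$(p)$ costs and the other arms have Bernoulli$(p(1+\epsilon))$ costs. In instance $0$, all arms have the larger cost. Let $N$ be the number of non-null pulls in $T$ rounds, and $N_a$ the number of pulls of arm $a$.

\paragraph{The cost of a wrong pull.}
Fix instance $a\in[K]$, and let $g,h$ solve its Bellman equation. Then $g\le r^*=1/2$. For $x\ge1$, put $w(x)=h(f(x,0))-h(f(x,1))$. Exactly $1/c$ skips lead from $f(x,1)$ to $f(x,0)$, so $pw(x)\le2g\le1$. The advantage of arm $a$ is
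\[
1+h(f(x,0))-h(x)-pw(x)\le g .
\]
Since $h$ is nondecreasing, $pw(x)\ge1-g\ge1/2$. These two bounds on $pw(x)$ show that $g\ge1/3$, that arm $a$ is a maximizing action whenever it is admissible, and that every other non-null arm has advantage at most $g-\epsilon/2$.

\paragraph{The benchmark.}
Pull arm $a$ whenever it is admissible. Treating $x_t\ge1$ and $x_t<1$ separately gives
\[
\E[e^{x_{t+1}/2}\mid x_t]\le e^{-c/4}e^{x_t/2}+2c .
\]
Hence $\E e^{x_t/2}\le9$ and $\E x_t\le5$ for all $t$. Also $h(x)-h(c)\le x/c$. Telescoping the Bellman equation gives $\OPT_T(S)\ge Tg-5/c$.

\paragraph{The learner.}
For the given algorithm, define
\[
\Gamma=\sum_{t\le T}\big(g-A^P_h(x_t,a_t)\big)+h(x_{T+1})-h(c)\ \ge\ \frac\epsilon2(N-N_a).
\]
We have $\Gamma=Tg-N+M$, where $M$ is the sum of the conditionally centered variables $r_t+h(x_{t+1})-h(x_t)$. Thus $R_T\ge\E_a\Gamma-5/c$. The transition bounds in Lemma~\ref{lem:struct}(i) and $\sum_t\rho_t\le cT$ give $\E_a M^2\le4T+T/c\le2T/c$.

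On the event $N_a\le N/2$, we have $\Gamma\ge\epsilon N/4\ge(\epsilon/4)(T/3-|M|-\Gamma)$. Since $\Gamma\ge0$, this implies $\Gamma\ge(\epsilon/5)(T/3-|M|)$. Therefore, in instance $a$,
\begin{equation}\label{eq:lb}
R_T\ge\frac\epsilon5\Big(\frac T3\,\mathbb P_a(N_a\le N/2)-\sqrt{2T/c}\Big)-\frac5c .
\end{equation}

\paragraph{Change of measure.}
The numbers $\mathbb P_0(N_a>N/2)+\E_0N_a/(2T)$ sum to at most $3/2$ over $a\in[K]$. So some arm has $\mathbb P_0(N_a>N/2)\le3/4$ and $\E_0N_a\le3T/K$. For this arm,
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\frac{3T}K\cdot\frac{\epsilon^2p}{1-p}\le\frac{12}{400}.
\]
Pinsker's inequality gives $\mathbb P_a(N_a\le N/2)\ge1/8$. The leading term of \eqref{eq:lb} is then at least $\epsilon T/120=\sqrt{KT/c}/2400$. If $C_0$ is large enough, the other terms total at most half of this.
\end{proof}

\end{document}
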